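# Fair Revenue Distribution in Data Markets: Near-Optimal Revenue Beyond Submodular Utilities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A data market that pays sellers their Shapley shares must decide whose data to use, and this decision determines who gets paid. Joseph, Song and Ray Chaudhury asked for the largest revenue subject to a payment threshold for each of $m$ sellers. For submodular utilities, their algorithm loses a factor $\tilde O(\log m)$ in both revenue and payments. We give a randomized polynomial-time algorithm that, on feasible instances with monotone utilities, earns a $1-\varepsilon$ fraction of the optimal revenue and pays every seller an $\Omega(\varepsilon/\eta)$ fraction of her threshold in expectation. If $\rho$ is the largest ratio of two positive thresholds, then $\eta=1+\ln(m\rho)$ for submodular utilities, $\eta=O(\log m\cdot\log(m\rho))$ for XOS utilities, and $\eta=O(\sqrt{m\log(2\rho)})$ for subadditive utilities. For fixed $\varepsilon$ and $\rho\le 2^{m^{1/6}}$, all three guarantees are optimal, up to an absolute constant, among algorithms making polynomially many value queries. In the same range, the last two are also optimal for polynomial-time algorithms unless NP = RP. Under the same assumption, superadditive utilities admit no polynomial approximation of the thresholds.

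**Keywords:** data markets; Shapley value; bi-criteria approximation

## 1 INTRODUCTION

A data market serves prediction tasks with datasets supplied by sellers. It charges buyers for the resulting accuracy and divides the money by a credit-sharing rule [1]. Using every dataset maximizes revenue, but it may leave a seller with almost nothing if her data overlaps with that of many others.

Joseph, Song and Ray Chaudhury [11] address this by giving each seller a payment threshold. They show that the resulting problem, Fair-Revenue-Max, is NP-hard. Their main theorem is a bi-criteria approximation for submodular utilities, and they name utilities beyond this class as the main open direction.

This paper improves their guarantee and extends it to XOS and subadditive utilities. It also shows that the resulting trade-off between revenue and fairness is the best possible with value queries, over a wide range of parameters.

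### 1.1 Our Contributions

**The problem.** There are $m$ sellers and $n$ buyer types. Type $i$ pays $\mu_i u_i(S)$ for the datasets of a set $S$ of sellers, where $u_i$ is monotone and $u_i(\emptyset)=0$. Seller $j$ receives her Shapley share of this amount. The market chooses a distribution over sets for each type and must pay seller $j$ at least $\tau_j$ in expectation. We assume that this is feasible, and write OPT for the largest revenue of a feasible allocation.

The *spread* $\rho$ is the ratio of the largest threshold to the smallest positive one. With $H_m$ the harmonic number, define $\eta=\eta(m,\rho)$ as follows.

| Utilities | $\eta(m,\rho)$ | Order for equal thresholds |
|---|---|---|
| submodular | $1+\ln(m\rho)$ | $\log m$ |
| XOS | $H_m\,(1+\ln(m\rho))$ | $\log^2 m$ |
| subadditive | $2\pi\sqrt{m\log_2(2\rho)}$ | $\sqrt m$ |

**Computational results.** We begin with the limits of approximation.

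**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Fix $\varepsilon\in(0,1]$ and one of the three classes. Let $m$ be sufficiently large and let $1\le\rho\le2^{m^{1/6}}$. Consider feasible instances of the class with one buyer type, at most $m$ sellers and spread at most $\rho$. Suppose that on each of them an algorithm finds, with probability at least $2/3$, an allocation with revenue at least $(1-\varepsilon)\mathrm{OPT}$ that pays every seller $j$ at least $c_0\varepsilon\tau_j/\eta(m,\rho)$.*

1. *The algorithm makes $2^{m^{\Omega(1)}}$ value queries on some instance.*
2. *Let the class be XOS or subadditive, let utilities be given as circuits, and let $\rho=\rho(m)$ be computable in polynomial time. If a polynomial-time algorithm has this guarantee for all large $m$, then NP = RP.*

The case $\varepsilon=1$ places no requirement on revenue. Our main result matches these bounds.

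**Theorem 2.** *Consider a feasible instance whose utilities all lie in one of the three classes. Given $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, a randomized algorithm uses value queries and runs in time polynomial in the input size and $1/\delta$. Its allocation has revenue at least $(1-\varepsilon)\mathrm{OPT}$. With probability at least $1-\delta$, the allocation pays every seller $j$ at least*
$$(1-\delta)\,\varepsilon\,\tau_j/\eta(m,\rho).$$
*All buyer types receive the same distribution, supported on at most $m+1$ sets.*

Theorem 2 of [11] gives revenue $\mathrm{OPT}/\eta'$ and payments $\tau_j/\eta'$ for submodular utilities. There $\eta'\in\tilde O(\log m)$, and the tilde hides a logarithm of $\max_i\mu_i$. Our theorem removes the logarithmic loss in revenue, replaces the hidden term by an additive $\ln\rho$, and covers two larger classes. The revenue guarantee comes from simply mixing in the full set of sellers. Theorem 1 shows that nothing cleverer does better.

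The extended abstract [11] does not state how its numbers are normalized. Some normalization is needed for its bound, because the instances of Theorem 1 can be rescaled to have $\mu_1=1$ and utilities in $[0,1]$. Section 4.3 restates our bound under two natural normalizations.

Finally, [11] asks specifically about superadditive utilities. Here the answer is negative.

**Proposition 3.** *Unless NP = RP, no randomized polynomial-time algorithm guarantees every seller a $1/\mathrm{poly}(m)$ fraction of her threshold on feasible instances with monotone superadditive utilities given as circuits. This holds even with one buyer type and equal thresholds.*

### 1.2 Related Work

The closest work is [11], whose algorithm uses the Plotkin–Shmoys–Tardos framework [15]. Bhaskara et al. [5] earlier used that framework to obtain a logarithmic approximation for welfare in balanced data exchange. Akrami and Ray Chaudhury [2] compute approximately reciprocal, core-stable exchanges. Both algorithms need cross-monotone shares, a property that Shapley shares can lose outside the submodular class. Bei et al. [3] prove tight logarithmic bounds for a different problem, dividing goods so as to approximate the agents' Shapley values.

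Several of our tools come from earlier work. Offering a shrinking set and removing members as they reach their targets is the probability-matching procedure of Goyal, Iyengar and Udwani [10], closely related to the sub-assortment sampling of Feng, Niazadeh and Saberi [9]. Those procedures assume substitutability and individually attainable targets. We use a condition on groups instead, with an analysis in the style of greedy set cover [7]. Shares are estimated by permutation sampling [6].

The submodular case of Lemma 7 is standard in cost sharing [12]. Its XOS case integrates a marginal inequality used, for example, in [8], and a similar harmonic sum appears in [3]. Its subadditive case adapts the classical bound on the total influence of a monotone function [13]. In the lower bounds, geometric value levels resemble the tight examples for revenue-ordered assortments [4]. Hiding a set inside a truncated additive function follows Svitkina and Fleischer [16].

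## 2 PRELIMINARIES

We write out the model described in [11]. All set functions are monotone and vanish at $\emptyset$. For $j\in S$, the Shapley share $\psi_j(S)$ under $u$ is the expected marginal value of $j$ in a uniformly random order of $S$. For $j\notin S$ it is zero. Shares are nonnegative, are linear in $u$, and sum to $u(S)$.

An *allocation* $\mathbf x$ lists a distribution $\mathbf x_i$ over subsets of $[m]$ for each type $i$. With $\psi^i$ the shares under $u_i$, Fair-Revenue-Max is
$$\max\ \sum_i\mu_i\,\mathbb E_{S\sim\mathbf x_i}[u_i(S)]\quad\text{subject to}\quad \sum_i\mu_i\,\mathbb E_{S\sim\mathbf x_i}[\psi^i_j(S)]\ge\tau_j\quad\text{for all }j.$$
Values are rationals of polynomial length, and some threshold is positive. We write $\tau(A)=\sum_{j\in A}\tau_j$.

Let $S_t$ contain each member of $S$ independently with probability $t$. Ordering the sellers by independent uniform arrival times gives Owen's formula [14]. For $j\in S$,
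$$\psi_j(S)=\int_0^1\mathbb E[u(S_t+j)-u(S_t-j)]\,dt=\int_0^1\frac{\mathbb E[u(S_t)-u(S_t-j)]}{t}\,dt. \tag{1}$$

A function is *XOS* if it is a maximum of nonnegative additive functions. Equivalently, every $S$ has a *clause*: a nonnegative additive $a$ with $a(S)=u(S)$ and $a(S')\le u(S')$ for all $S'\subseteq S$. Submodular functions are XOS, and XOS functions are subadditive. All three classes are closed under sums, and XOS is closed under maxima. We set $H_0=0$ and use the identity $\int_0^1(1-(1-t)^s)/t\,dt=H_s$.

## 3 INTRACTABILITY RESULTS

### 3.1 A Common Framework

There is one buyer type, with $\mu_1=1$ and utility $u$. The sellers consist of *levels* $A_1,\dots,A_L$, with union $A$, and a set $B$ of *helpers*. Write $N_\ell=|A_\ell|$, $h=|A|$ and $N=k^4$, where $k$ is a parameter. We use two layouts.

- **Layout I:** $k=\lfloor m^{1/5}/2\rfloor$, $L=\lfloor\log_4k\rfloor$ and $N_\ell=4^\ell N$.
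- **Layout II:** $L=1+\lfloor\log_4\rho\rfloor$, $k=\lfloor(m/(3L))^{1/4}\rfloor$ and $N_\ell=N$.

For large $m$, both layouts satisfy
$$k\ge m^{1/5}/3,\qquad L\le k,\qquad N\mid h,\qquad h\le2k^5,\qquad 3h\le m.$$
We will have $|B|\le2h$, so there are at most $m$ sellers.

A seller in $A_\ell$ has threshold $\theta4^\ell/N_\ell$, and a helper has threshold $4\theta/N_1$. The spread is $1$ in Layout I and $4^{L-1}\le\rho$ in Layout II. We choose the layout and $\theta$ as follows.

- For submodular utilities, take the layout with larger $L$ and $\theta=1/18$.
- For XOS utilities, take the layout with larger $L$ and $\theta=\lfloor\ln k\rfloor/48$.
- For subadditive utilities, take Layout II and $\theta=k^2/32$.

In the first two cases $L=\Omega(\log(m\rho))$. In the third, $LN=\Omega(m)$ and $Lk^2=\sqrt{L\cdot LN}=\Omega(\sqrt{m\log(2\rho)})$. Thus $\theta L=\Omega(\eta)$ in every case, and we fix $c_0$ so that $c_0\theta L\ge170\eta$. Call an allocation *successful* if it meets both requirements of Theorem 1.

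Each construction has a reference function $u^\circ$ that is hard to distinguish from $u$. Define
$$W(S)=\sum_{\ell}4^{-\ell}\sum_{j\in A_\ell}\psi_j(S),$$
and define $W^\circ(S)$ in the same way from $u^\circ$. Extend both to allocations by taking expectations.

**Lemma 4.** *Suppose that for some $V,r_0>0$:*

*(a) $\mathrm{OPT}\ge V$, and $u(S)\le V(\min\{1,|S\cap B|/r_0\}+1/k)$ for all $S$;*

*(b) $W^\circ(S)\le56$ for all $S$, and $W^\circ(S)\le\varepsilon$ whenever $|S\cap B|\ge r_0/2$.*

*If $k\ge2/\varepsilon$, then every successful $\mathbf x$ satisfies $W(\mathbf x)-W^\circ(\mathbf x)\ge\varepsilon$.*

*Proof.* Let $q=\Pr_{S\sim\mathbf x}[|S\cap B|<r_0/2]$. The revenue requirement and (a) give $1-\varepsilon\le1-q/2+1/k$, so $q\le3\varepsilon$. By (b), $W^\circ(\mathbf x)\le169\varepsilon$. The payment requirement gives $W(\mathbf x)\ge(c_0\varepsilon/\eta)\theta L\ge170\varepsilon$. ∎

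### 3.2 Submodular Utilities

In this construction, sellers at higher levels crowd out those at lower levels, except within hidden color classes. We first bound the shares of a truncated additive function.

**Lemma 5.** *Let $a$ be additive with weights in $[0,1]$. The shares of $\min\{1,a\}$ satisfy $\psi_j(S)\le7a(j)/(1+a(S))$.*

*Proof.* Let $j\in S$ and $w=a(S-j)$. The marginal value of $j$ is at most $a(j)\mathbf 1[a(S_t-j)<1]$. Since $1-e^{-z}\ge(1-1/e)z$ on $[0,1]$,
$$\Pr[a(S_t-j)<1]\le e\,\mathbb E[e^{-a(S_t-j)}]\le e\cdot e^{-t(1-1/e)w}.$$
Integrating in (1) gives $\psi_j(S)\le a(j)\min\{1,5/w\}\le7a(j)/(w+2)$. Finally, $w+2\ge1+a(S)$. ∎

**Construction.** Let $|B|=N$, $V=k4^{L+1}$ and $r_0=N/4$. Define additive functions
$$a_\ell(S)=\frac{|S\cap A_\ell|}{2N_\ell},\qquad b_\ell(S)=\sum_{d=1}^{L-\ell}\min\{2^d,k^2\}\frac{|S\cap A_{\ell+d}|}{N_{\ell+d}}+k^2\frac{|S\cap B|}{N}.$$
Every weight in $b_\ell$ is at most $k^{-2}$. Assign each seller independently and uniformly to one of three color classes $K_1,K_2,K_3$. Set
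$$u(S)=V\min\Big\{1,\frac{|S\cap B|}{r_0}\Big\}+\sum_\ell\frac{4^\ell}{3}\sum_{c=1}^3\min\Big\{1,\ a_\ell(S)+b_\ell(S\setminus K_c)+\min\{\tfrac12,b_\ell(S\cap K_c)\}\Big\},$$
$$u^\circ(S)=V\min\Big\{1,\frac{|S\cap B|}{r_0}\Big\}+\sum_\ell4^\ell\min\{1,\ a_\ell(S)+b_\ell(S)\}.$$
Sums and truncations preserve monotone submodularity, so $u$ is monotone submodular.

**Feasibility and condition (a).** Offer a uniformly random color class. On subsets of $K_c$, the outer truncation in term $(\ell,c)$ has no effect, because $a_\ell\le1/2$. So a seller in $A_\ell\cap K_c$ always has marginal value $1/(2N_\ell)$ in that term. She is paid at least $4^\ell/(18N_\ell)$, which is her threshold. Each helper receives at least $V/(3N)$ from the first term, which exceeds her threshold.

With probability $1-o(1)$, every color has at least $N/4$ helpers, and then $\mathrm{OPT}\ge V$. The double sum in $u$ is at most $4^{L+1}=V/k$. So (a) holds with probability $1-o(1)$.

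**Condition (b).** Fix $S$, and put $\xi_\ell=|S\cap A_\ell|/N_\ell$ and $\lambda_\ell=a_\ell(S)+b_\ell(S)$. The sequence $\lambda_\ell$ is nonincreasing. By Lemma 5, term $\ell-d$ of $u^\circ$ pays level $\ell$ at most
$$7\cdot4^{\ell-d}\,2^d\,\xi_\ell/(1+\lambda_\ell).$$
Summing over $d\ge0$ gives
$$W^\circ(S)\le14\sum_\ell\frac{\xi_\ell}{1+\lambda_\ell}. \tag{2}$$

We claim that the sum in (2) is at most $4$. This is clear if $\sum_\ell\xi_\ell\le1$. Otherwise, let $\ell_0$ be the largest index with $\sum_{\ell\ge\ell_0}\xi_\ell>1$. The levels $\ell\ge\ell_0$ contribute at most $2$. For $d\ge1$ we have $\lambda_{\ell_0-d}\ge\min\{2^d,k^2\}$, so the other levels contribute at most $1+L/k^2\le2$. Hence $W^\circ(S)\le56$.

If $|S\cap B|\ge N/8$, then every $\lambda_\ell$ is at least $k^2/8$. Now (2) gives $W^\circ(S)\le112/k\le\varepsilon$.

**Proof of Theorem 1 for submodular utilities.** Fix $S$. Term $(\ell,c)$ of $u$ differs from its counterpart in $u^\circ$ only if
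$$b_\ell(S\cap K_c)>\tfrac12>b_\ell(S\setminus K_c).$$
Writing $\beta=b_\ell(S)$, this requires $\beta>1/2$ and $b_\ell(S\cap K_c)>\beta/2$. The mean of $b_\ell(S\cap K_c)$ is $\beta/3$, and the squared weights sum to at most $\beta/k^2$. Hoeffding's inequality bounds the probability of this event by $e^{-\beta k^2/18}\le e^{-k^2/36}$. Therefore
$$\Pr[u(S)\ne u^\circ(S)]\le\zeta:=3Le^{-k^2/36}.$$

Fix the random bits of an algorithm making at most $Q$ queries. Let $\mathbf x^\circ$ be its output when the answers come from $u^\circ$. Neither these queries nor $\mathbf x^\circ$ depend on the coloring. With probability at least $1-Q\zeta$, the algorithm also outputs $\mathbf x^\circ$ on $u$.

We have $|u-u^\circ|\le4^{L+1}$, and each share is an average of differences of two values. So
$$\mathbb E\,|W(\mathbf x^\circ)-W^\circ(\mathbf x^\circ)|\le2h\,4^{L+1}\zeta=o(1).$$
By Lemma 4 and Markov's inequality, the success probability is at most $Q\zeta+o(1)$. Averaging over the random bits shows that $Q=2^{\Omega(k^2)}$. ∎

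### 3.3 XOS and Subadditive Utilities

Here the helpers have two roles. They encode a solution to a hard search problem. Their number also reveals how far the random order has advanced, which lets the utility reward $A$ repeatedly along that order.

**Keys.** Let $P:\{0,1\}^k\to\{0,1\}$ be a predicate. Let $B$ consist of $2k$ blocks $B_{i,0},B_{i,1}$, $i\in[k]$, each of size $h/k$. For $y\in\{0,1\}^k$, put $B_y=\bigcup_iB_{i,y_i}$. For $R\subseteq B$, put $\hat t=|R|/h$. Call $R$ a *key* if $\hat t\ge2/k^2$ and, for some $y$ with $P(y)=1$, the blocks that $R$ meets are exactly those of $B_y$.

**Construction.** For $X\subseteq A$, write $s_\ell=|X\cap A_\ell|$ and define
$$g(X)=\frac3{H_k}\max_\ell4^\ell H_{s_\ell},\qquad \kappa(X)=\sum_\ell4^\ell\min\{1,s_\ell/k^2\}.$$
The function $g$ is a maximum of submodular functions, so it is XOS.

We claim that $\kappa\le g$. For $s\le k$, concavity gives $H_s/H_k\ge s/k$. Hence $\min\{1,s/k^2\}\le(H_s/H_k)^2$ for all integers $s\ge0$. With $G=g(X)/3$, two geometric sums give
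$$\kappa(X)\le\sum_\ell\min\{4^\ell,G^2/4^\ell\}\le\tfrac83G\le g(X).$$

For each $R\subseteq B$ we define a function $f_R$ on subsets of $A$. Let $f_\emptyset=g$, and let $f_R=0$ if $R$ is nonempty and not a key. If $R$ is a key, let
$$f_R(X)=\begin{cases}\displaystyle\sum_\ell4^\ell\min\Big\{1,\frac{s_\ell}{8\hat tN_\ell}\Big\}&\text{in the XOS case},\\[3mm]\displaystyle\sum_\ell4^\ell\,\mathrm{clip}\Big(\frac{s_\ell-\hat tN+2k^2}{4k^2}\Big)&\text{in the subadditive case},\end{cases}$$
where $\mathrm{clip}(z)=\min\{1,\max\{0,z\}\}$. Since $\hat t\ge2/k^2$, both functions are monotone, vanish at $\emptyset$, and satisfy
$$f_R(X\cup X')-f_R(X)\le\kappa(X')\le g(X'). \tag{3}$$
In particular, $0\le f_R\le g$ for every $R$.

Let $M=2h\,g(A)$, $V=4khM$ and $r_0=h$. For $X\subseteq A$ and $R\subseteq B$, set
$$v(X\cup R)=M\big(|R|+\mathbf 1[R\ne\emptyset]\big)+f_R(X),\qquad u(X\cup R)=V\min\{1,|R|/h\}+v(X\cup R).$$
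Let $u^\circ$ be the function obtained when $P\equiv0$.

**Lemma 6.** *The function $u$ is monotone. It is XOS in the first case and subadditive in the second.*

*Proof.* The first term of $u$ is monotone submodular, so it suffices to consider $v$. Adding a helper gains at least $M$ in the first term of $v$ and loses at most $g(A)\le M$ in the second. Each $f_R$ is monotone. Thus $v$ is monotone.

*XOS case.* Every $f_R$ is XOS. If $R=\emptyset$, a clause of $g$ at $X$ is a clause of $v$. Otherwise, take a clause of $f_R$ at $X$ and give each member of $R$ weight $M(1+1/|R|)$. The resulting additive function $a$ equals $v$ at $X\cup R$.

Consider $X'\subseteq X$ and $R'\subseteq R$. If $R'=R$, then $a(X'\cup R')\le v(X'\cup R')$ by the choice of clause. If $R'=\emptyset$, this follows from $f_R\le g$. In the remaining case, $M/|R|\ge g(A)$ gives
$$a(X'\cup R')\le M|R'|+M-\frac M{|R|}+g(A)\le M(|R'|+1)\le v(X'\cup R').$$

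*Subadditive case.* By monotonicity, it suffices to check disjoint sets $X\cup R$ and $X'\cup R'$. If both $R$ and $R'$ are nonempty, the two values sum to at least $M(|R|+|R'|+2)$, which bounds the value of the union.

Otherwise, say $R'=\emptyset$. We need $f_R(X\cup X')-f_R(X)\le g(X')=v(X')$. This is (3) if $R$ is a key, and subadditivity of $g$ if $R=\emptyset$. For any other $R$ the left side is zero. ∎

**Feasibility and condition (a).** Suppose that $P(y)=1$. Offer $A\cup B_y$ and $B$ with probability $1/2$ each. The revenue is at least $V$, and each helper receives at least $M/2$, which exceeds her threshold.

Fix $j\in A_\ell$ and apply (1) to $S=A\cup B_y$. At time $t\ge4/k^2$, let $R=S_t\cap B$ and $s=|(S_t-j)\cap A_\ell|$. Chebyshev's inequality gives
$$\Pr[|\hat t-t|>t/2]\le\frac4{th}\le\frac1{k^2}.$$
The probability that $R$ misses a block of $B_y$ is at most $ke^{-th/k}\le ke^{-4k}$. So, with probability $1-o(1)$ uniformly in $t$, the set $R$ is a key and $t/2\le\hat t\le3t/2$.

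*XOS case.* Markov's inequality gives $\Pr[s+1>4tN_\ell]\le1/4+o(1)$. With probability at least $1/2$, therefore, $R$ is a key and
$$s+1\le8\hat tN_\ell\le12tN_\ell.$$
The marginal value of $j$ is then at least $4^\ell/(12tN_\ell)$. Hence
$$\psi_j(S)\ge\frac{4^\ell}{24N_\ell}\int_{4/k^2}^1\frac{dt}t\ge\frac{4^\ell\ln k}{24N_\ell}\ge2\tau_j.$$

*Subadditive case.* The variable $\Delta=s-\hat tN$ has mean $-t$ and variance at most $N/4+N^2/(4h)\le k^4/2$. By Chebyshev's inequality, $|\Delta+t|\le2k^2-1$ with probability at least $3/4$. So, with probability at least $1/2$, the set $R$ is a key and $-2k^2\le\Delta\le2k^2-1$. The marginal value of $j$ is then $4^\ell/(4k^2)$. Integrating over $t\in[1/2,1]$ gives
$$\psi_j(S)\ge\frac{4^\ell}{16k^2}=2\tau_j.$$

In both cases the instance is feasible and $\mathrm{OPT}\ge V$. Also $v\le4hM=V/k$, so (a) holds.

**Condition (b).** Let $X\subseteq A$ be nonempty, and let level $\ell$ attain the maximum in $g(X)$. Removing a seller from another level leaves $g(X)$ unchanged. Removing one from level $\ell$ lowers it by at most $3\cdot4^\ell/(s_\ell H_k)$. Thus
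$$\sum_{\ell'}4^{-\ell'}\sum_{j\in X\cap A_{\ell'}}\big(g(X)-g(X-j)\big)\le\frac3{H_k}.$$
Under $u^\circ$, a seller in $A$ has zero marginal value once any helper is present. With $r=|S\cap B|$, formula (1) gives
$$W^\circ(S)\le\frac3{H_k}\int_0^1\frac{(1-t)^r\,(1-(1-t)^h)}t\,dt=\frac{3(H_{r+h}-H_r)}{H_k}.$$
For large $k$ we have $H_h\le6H_k$, so this is at most $18$. If $r\ge h/2$, then $H_{r+h}-H_r\le2$, so it is at most $6/H_k\le\varepsilon$.

**Proof of Theorem 1 for XOS and subadditive utilities.** Suppose that $P$ is satisfiable and $\mathbf x$ is successful. Draw $S\sim\mathbf x$ and order $S$ uniformly at random. The marginal values of $j\in A_\ell$ under $u$ and $u^\circ$ differ only if the helpers preceding $j$ form a key. By (3), they then differ by at most $4^\ell$. Lemma 4 gives
$$\varepsilon\le W(\mathbf x)-W^\circ(\mathbf x)\le h\cdot\Pr[\text{the helpers in some prefix form a key}].$$
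So running the algorithm once, sampling an order and testing its prefixes finds a satisfying $y$ with probability at least $2\varepsilon/(3h)\ge2\varepsilon/m$.

For part 1, let $P$ have a single satisfying point, chosen uniformly at random. A value query needs at most one evaluation of $P$. An algorithm making $Q$ queries therefore yields a search with at most $Q+m$ evaluations. Such a search succeeds with probability at most $(Q+m)/2^k$. Hence $Q\ge2^{k+1}\varepsilon/m-m=2^{m^{\Omega(1)}}$.

For part 2, let $P$ be a SAT formula. Choose $m$ polynomial in its size so that $k$ is at least the number of variables, and pad with unused variables. Then $u$ has a circuit of polynomial size. Repeat the search $O(m/\varepsilon)$ times, stopping any run that exceeds the algorithm's time bound. If the formula is satisfiable, this finds a satisfying assignment with probability at least $1/2$. Thus NP = RP. ∎

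### 3.4 Superadditive Utilities

*Proof of Proposition 3.* Given a formula on $k\ge1$ variables, create one helper for each literal and one further seller $j$. Call a set of helpers a key if it consists exactly of the true literals of a satisfying assignment. For a set $S$ whose helpers are $R$, let
$$u(S)=|R|^2+\mathbf 1[j\in S\text{ and }R\text{ is a key}].$$
Adding a helper raises $|R|^2$ by at least $1$, so $u$ is monotone. Merging two disjoint sets that both contain helpers gains at least $2$ in the first term and loses at most $1$ in the second. A set without helpers has value zero. Hence $u$ is superadditive.

Give every seller threshold $1/(2k+2)$. If the formula is satisfiable, these thresholds are met by offering, with equal probability, all the helpers or a key together with $j$. In any allocation, the payment to $j$ equals the probability that she is selected and the helpers preceding her form a key. An inverse-polynomial payment therefore lets us find a satisfying assignment by sampling. ∎

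## 4 THE APPROXIMATION ALGORITHM

Let $U=\sum_i\mu_iu_i$, which lies in the same class as the $u_i$. If every buyer type receives $S$, the revenue is $U(S)$ and the payments are the Shapley shares of $U$.

### 4.1 What Feasibility Implies

A group of sellers may earn more in the presence of others than it can earn alone. The next lemma bounds this gain.

**Lemma 7.** *For every $S$ and nonempty $A$, the shares of $u$ satisfy $\sum_{j\in A}\psi_j(S)\le\alpha(|A|)\,u(A)$, where*
$$\alpha(s)=\begin{cases}1&\text{if $u$ is submodular},\\ H_s&\text{if $u$ is XOS},\\ \frac\pi2\sqrt s&\text{if $u$ is subadditive}.\end{cases}$$

*Proof.* Since $u$ and $\alpha$ are monotone, we may assume that $A\subseteq S$.

*Submodular case.* In any order of $S$, deleting the sellers outside $A$ can only raise the marginal values of the sellers in $A$. The new marginal values sum to $u(A)$.

*XOS case.* Let $a$ be a clause for $S_t$. For $j\in S_t$ we have $u(S_t)-u(S_t-j)\le a(j)$. Therefore
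$$\sum_{j\in A}\big(u(S_t)-u(S_t-j)\big)\le a(S_t\cap A)\le u(A)\,\mathbf 1[S_t\cap A\ne\emptyset].$$
By (1), the total share of $A$ is at most $u(A)\int_0^1(1-(1-t)^{|A|})/t\,dt=H_{|A|}\,u(A)$.

*Subadditive case.* Condition on $R=S_t\setminus A$. Put $X=S_t\cap A$ and $\phi(X)=u(R\cup X)-u(R)$. Then $0\le\phi\le u(A)$, so $\phi(X)$ has standard deviation at most $u(A)/2$. Independence and the Cauchy–Schwarz inequality give
$$t(1-t)\sum_{j\in A}\mathbb E[\phi(X+j)-\phi(X-j)]=\mathrm{Cov}(\phi(X),|X|)\le\frac{u(A)}2\sqrt{|A|\,t(1-t)}.$$
Divide by $t(1-t)$, average over $R$, and apply (1) with $\int_0^1dt/\sqrt{t(1-t)}=\pi$. ∎

Apply the lemma to each buyer type in a feasible allocation and sum. For every nonempty $A$,
$$\tau(A)\le\alpha(|A|)\,U(A). \tag{4}$$
This is the only consequence of feasibility needed for Theorem 2.

### 4.2 Serving the Underpaid Sellers

A *schedule* is a list of sets with positive durations. Its *length* is the sum of the durations. The following procedure builds a schedule for a set $J$ of sellers with positive thresholds. Let $\nu=\lceil3m\delta^{-2}\ln(m^2/\delta)\rceil$.

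**Procedure Serve($J$).** Start with $A=J$ and deficits $d_j=\tau_j$. While $A\ne\emptyset$:

1. Sample $\nu$ independent uniform orders of $A$. Let $\hat\psi_j$ be the average marginal value of $j$ under $U$.
2. Let $z=\min\{d_j/\hat\psi_j: j\in A,\ \hat\psi_j>0\}$. Append $A$ to the schedule with duration $z$.
3. Subtract $z\hat\psi_j$ from $d_j$ for each $j\in A$. Remove the sellers whose deficit is now zero.

Every sampled order distributes exactly $U(A)$, so $\sum_{j\in A}\hat\psi_j=U(A)$. This is positive by (4). Thus step 2 is well defined, and each round removes a seller.

View the deficits as decreasing continuously during each round. Let $A(s)$ be the set offered at time $s$, and let $D(s)$ be the total deficit. Apart from the finitely many times at which rounds end,
$$D'(s)=-U(A(s)),\qquad D(s)\le\tau(A(s)). \tag{5}$$
These relations hold whatever the outcome of the sampling.

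**Lemma 8.** *Let $Z$ be the length of the schedule produced by Serve($J$).*

*(i) Suppose that $U(A)\ge\tau(A)/\alpha$ for all $A\subseteq J$, with $\alpha$ a fixed number. Then $Z\le\alpha\big(1+\ln(\tau(J)/\min_{j\in J}\tau_j)\big)$.*

*(ii) Suppose that the utilities are subadditive and all thresholds in $J$ lie in $[\sigma,2\sigma)$. Then $Z\le2\pi\sqrt{|J|}$.*

*Proof.* (i) By (5), $D'\le-D/\alpha$, so $D(s)\le\tau(J)e^{-s/\alpha}$. Let $\alpha\le s<Z$. The offered sets only shrink, so throughout $[s-\alpha,s]$ the deficit falls at rate at least $\tau(A(s))/\alpha$. Hence
$$\tau(A(s))\le D(s-\alpha)\le\tau(J)\,e^{1-s/\alpha}. \tag{6}$$
The left side is at least $\min_{j\in J}\tau_j$, which gives the bound on $Z$.

(ii) By (4), $U(A)\ge(2\sigma/\pi)\sqrt{|A|}$. Also $D(s)\le2\sigma|A(s)|$. Together with (5), these give $D'\le-\sqrt{2\sigma D}/\pi$. So $\sqrt D$ decreases at rate at least $\sqrt{2\sigma}/(2\pi)$ until the procedure ends. Its initial value is at most $\sqrt{2\sigma|J|}$. ∎

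### 4.3 Proof of Theorem 2

Let $J$ be the set of sellers with positive thresholds, and let $\tau_{\min}$ be the smallest of these thresholds.

**Length.** For submodular or XOS utilities, run Serve($J$). By (4) and Lemma 8(i), with $\alpha=1$ or $\alpha=H_m$ respectively, the length is at most
$$\alpha\big(1+\ln(\tau(J)/\tau_{\min})\big)\le\eta. \tag{7}$$

For subadditive utilities, partition $J$ according to the intervals $[2^q\tau_{\min},2^{q+1}\tau_{\min})$. There are at most $\log_2(2\rho)$ nonempty parts $J_q$. Run Serve on each part and concatenate the schedules. By Lemma 8(ii) and Cauchy–Schwarz, the length is at most
$$2\pi\sum_q\sqrt{|J_q|}\le2\pi\sqrt{m\log_2(2\rho)}=\eta.$$
In every case the schedule has at most $m$ sets and length $Z\le\eta$.

**Payments under the schedule.** By subadditivity, every marginal value of $j$ lies in $[0,U(\{j\})]$. Its mean $\psi_j(A)$ is at least $U(\{j\})/m$, because $j$ comes first with probability at least $1/m$. Conditional on the earlier rounds, the Chernoff bound gives
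$$\Pr[\hat\psi_j>(1+\delta)\psi_j(A)]\le e^{-\delta^2\nu/(3m)}\le\delta/m^2.$$
There are at most $m^2$ estimates. With probability at least $1-\delta$, none exceeds $1+\delta$ times its true value.

The estimated payments to $j$, weighted by the durations, total exactly $\tau_j$. On this event her true payments, weighted in the same way, total at least $\tau_j/(1+\delta)\ge(1-\delta)\tau_j$.

**The allocation.** For every buyer type, offer each scheduled set of duration $z$ with probability $\varepsilon z/Z$. Offer $[m]$ with the remaining probability $1-\varepsilon$. By monotonicity, the revenue is at least
$$(1-\varepsilon)U([m])\ge(1-\varepsilon)\mathrm{OPT}.$$
Shares are nonnegative, so on the event above seller $j$ receives at least $(1-\delta)\varepsilon\tau_j/\eta$.

**Running time.** The algorithm evaluates $U$ at most $O(m^2\nu)$ times, and each evaluation takes $n$ value queries. The durations solve a triangular linear system whose entries are estimates and thresholds, so they have polynomial bit length. ∎

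**Other normalizations.** Suppose that utilities lie in $[0,1]$ and positive thresholds are at least one unit of money. Then $\tau(J)/\tau_{\min}\le\sum_i\mu_i$. By (7), the submodular factor is at most $1+\ln\sum_i\mu_i$.

Alternatively, let $\omega$ be the largest ratio of two positive stand-alone revenues $U(\{j\})$. Sellers with $\tau_j\le U(\{j\})/m$ can be served one at a time, in total time at most $1$. Feasibility implies $\tau_j\le U(\{j\})$ for all $j$, so the remaining thresholds have spread at most $m\omega$. Thus Theorem 2 also holds with $1+\eta(m,m\omega)$ in place of $\eta(m,\rho)$.

**A constant factor for most sellers.** For submodular utilities and $\gamma\in(0,1)$, stop the schedule at time $1+\ln(1/\gamma)$. By (6), the unfinished sellers hold at most a $\gamma$ fraction of the total threshold. With probability at least $1-\delta$, every other seller receives at least $(1-\delta)\varepsilon\tau_j/(1+\ln(1/\gamma))$. This bound does not depend on $m$ or $\rho$.

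## 5 SUMMARY AND FUTURE DIRECTIONS

For submodular, XOS and subadditive utilities, a $1-\varepsilon$ fraction of the optimal revenue can be earned efficiently while relaxing the thresholds by a factor $O(\eta/\varepsilon)$. For fixed $\varepsilon$ and spread at most $2^{m^{1/6}}$, this factor is optimal up to an absolute constant with polynomially many value queries.

Several questions remain. Our submodular lower bound is a query bound, and a matching NP-hardness result would be of interest. The query bounds cover shares estimated by sampling, but they do not cover the exact Shapley oracle proposed in [11]. Finally, we have not determined the best leading constants, or the right bounds for larger spreads and for $\varepsilon$ that shrinks with $m$.
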